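# Tight bounds on the number of prizes and the running time in lottery design with cumulative prospect theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Akiyama, Obara, and Kawase showed that the most profitable $N$-ticket lottery for buyers who follow *cumulative prospect theory (CPT)* can be computed in $O(N)$ time. This lottery may have $N-1$ different winning prizes. We determine how far both quantities can be reduced in their model, whose value function has exponents $\alpha$ for gains and $\beta$ for losses.

For $\alpha<\beta$, we give an explicit formula for the worst-case fraction of the optimal profit that $k$ winning prizes can earn. The formula is asymptotically exact as $N\to\infty$, uniformly in $k$. For $\alpha<\beta$, no price cap, and small $\varepsilon$, we prove that $\Theta(\varepsilon^{-1/2}\ln(1+\varepsilon^{1/2}N))$ time is necessary and sufficient to earn a $1-\varepsilon$ fraction of the optimum. For $\alpha\ge\beta$ with a price cap, even finding a profitable lottery takes $\Omega(N)$ time. The lower bounds on time concern worst-case weighting functions accessed by evaluation. They are unconditional and apply to randomized algorithms.

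## 1 Introduction

A lottery seller announces a ticket price and a table of prizes. Buyers accept the offer despite its negative expected value, and CPT [12] explains this by the excess weight that they give to extreme events.

Akiyama, Obara, and Kawase [1] solved the seller's problem under CPT with power value functions. Their optimal lottery has one losing outcome, a block of equal small prizes, and a tail of strictly increasing prizes. They compute it in time linear in the number $N$ of tickets. They also give a linear-time algorithm under a ticket price cap when the gain exponent $\alpha$ is at least the loss exponent $\beta$.

Their experiments take $N=10^9$. At this size, the solution assigns an individual prize to each ticket in a very long tail, whereas a real prize table has only a few rows. This study asks how much profit a short table must give up, and whether a good table can be found without examining every ticket.

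### 1.1 Our contributions

We first determine the cost of using only $k$ distinct winning prizes, which we call *tiers*. Define

$$
S(\delta)=\frac{\sinh(\delta/2)}{\delta/2},\qquad \rho(\delta)=\frac{S(\alpha\delta)}{S(\delta)^{\alpha}}. \tag{1}
$$

For $\alpha<\beta$, the worst-case fraction of the optimal profit that $k$ tiers can earn is

$$
(1+o(1))\,\rho\!\left(\frac{\ln N}{k}\right)^{1/(\beta-\alpha)}
$$

as $N\to\infty$, uniformly in $k$ (Theorem 4.1). In particular, no fixed number of tiers guarantees a constant fraction. The worst case is the standard Tversky–Kahneman weighting function with its parameter $\gamma$ equal to $\alpha$, in the range where that function is increasing. For every other fixed $\gamma$, a bounded number of tiers earns a $1-\varepsilon$ fraction (Proposition 4.5).

We then determine the running time. For $\alpha<\beta$ and no price cap, we prove a lower bound for $(1-\varepsilon)$-approximation and give an algorithm that matches it (Theorem 5.1). Linear time is optimal for $\varepsilon\le N^{-2}$, while logarithmic time is optimal for fixed small $\varepsilon$.

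Finally, we show that neither saving is possible in the worst case when $\alpha\ge\beta$ and the price is capped (Theorem 6.1 and Proposition 6.2).

**Table 1.** Worst-case bounds for fixed $\alpha$ and $\beta$.

| Task | Akiyama et al. [1] | This work |
|---|---|---|
| Tiers for a fixed fraction $1-\varepsilon$, $\alpha<\beta$ | at most $N-1$ | $(1+o(1))\ln N/\delta_\varepsilon$, with explicit $\delta_\varepsilon$ |
| Time for the optimum, $\alpha<\beta$, no cap | $O(N)$ | $\Omega(N)$ |
| Time for a $1-\varepsilon$ fraction, $\alpha<\beta$, no cap | $O(N)$ | $\Theta(\varepsilon^{-1/2}\ln(1+\varepsilon^{1/2}N))$ |
| Time for any positive profit, $\alpha\ge\beta$, cap | $O(N)$ | $\Omega(N)$ |

### 1.2 Related studies

Quiggin [9] and Dennery and Direr [4] studied lottery design under rank-dependent utility, and the latter found their model incompatible with a discrete set of prizes. Azevedo and Gottlieb [2] analyzed two-outcome lotteries under CPT. We quantify the gap between few and many prizes in the model of [1].

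Phade and Anantharam [8] proved NP-hardness for a different CPT problem, the allocation of network resources by lotteries. Choo, Goldberg, and Teh [3] studied accept/reject queries about lotteries over fixed alternatives. We know of no earlier lower bound for the problem of [1].

Losses of order $k^{-2}$ from using $k$ levels are familiar from priority service [13] and quantization [14]. Jin and Li [6] bounded the worst-case loss from short price lists in a different pricing model. In our setting, the loss is governed by $k/\ln N$, and we obtain the entire trade-off curve.

We use three known techniques. Geometric rounding with an optimized or random shift appears in Roundy [11] and in Goemans and Kleinberg [5]. Adaptive bisection of convex functions is analyzed by Rote [10]. Hiding a small bump is a standard method for query lower bounds [7].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and denote the sum of the entries of a vector $u$ by $|u|$. Implicit constants may depend on the fixed parameters $\alpha,\beta\in(0,1)$. We put $q=1/(1-\alpha)$, so that $q\alpha=q-1$.

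**Value function.** A gain $u\ge0$ has value $u^\alpha$. A loss of size $x\ge0$ has value $-\lambda x^\beta$, where $\lambda>0$.

**Decision weights.** The weighting functions $W$ for gains and $\bar W$ for losses are increasing bijections of $[0,1]$. As in [1], they are *inverse S-shaped*: for some $x_0\in[0,1]$, the derivative strictly decreases on $(0,x_0)$ and strictly increases on $(x_0,1)$. The Tversky–Kahneman function is

$$
W(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}}, \tag{2}
$$

which is increasing for $0.28\le\gamma<1$. We set $w_j=W(j/N)$ and $h_j=w_j-w_{j-1}$, and define $\bar w_j$ and $\bar h_j$ likewise.

**CPT utility.** A lottery consists of $N$ equally likely outcomes: gains $u_1\ge\dots\ge u_m\ge0$ and losses $x_1\ge\dots\ge x_n\ge0$, with $m+n=N$. Both lists start from the most extreme outcome, and we put $u_{m+1}=x_{n+1}=0$. The CPT utility is $A(u)-\lambda D(x)$, where

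$$
A(u)=\sum_{j}h_ju_j^\alpha=\sum_j w_j(u_j^\alpha-u_{j+1}^\alpha),\qquad D(x)=\sum_j\bar h_jx_j^\beta. \tag{3}
$$

The second expression shows that $A(u)$ is nondecreasing in each $w_j$.

## 3 Formulation

A lottery is *feasible* if $A(u)\ge\lambda D(x)$, and its *profit* is $|x|-|u|$. A *price cap* $c$ adds the constraint $x_1\le c$. Let $\mathrm{OPT}$ be the supremum of the profit over feasible lotteries. Let $\mathrm{OPT}_k$ be the supremum when $u$ has at most $k$ tiers, that is, at most $k$ distinct positive entries. Losses and zero outcomes are not restricted.

An algorithm knows all numerical parameters and may adaptively evaluate $W$ and $\bar W$. It outputs the distinct outcomes with their multiplicities. As in [1], evaluations and arithmetic operations, including exponentiation, take unit time. Our lower bounds count only evaluations.

Define

$$
L_n=\frac{n^\beta}{\lambda\bar w_n},\qquad G_m=\max\{A(u): u_1\ge\dots\ge u_m\ge0,\ |u|=1\}.
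$$

Let $G_{m,k}$ be the same maximum over vectors with at most $k$ tiers. Both maxima are nondecreasing in $m$, and equal prizes give $G_m\ge w_mm^{-\alpha}$.

The next two statements adapt the analysis of [1, Section 4] to restricted prize vectors.

**Proposition 3.1.** *Suppose that $\alpha<\beta$ and there is no cap. With $\kappa=(1-\alpha/\beta)(\alpha/\beta)^{\alpha/(\beta-\alpha)}$,*

$$
\mathrm{OPT}=\kappa\max_{n\in[N-1]}(L_nG_{N-n})^{1/(\beta-\alpha)}.
$$

*The same holds for $\mathrm{OPT}_k$ with $G_{N-n,k}$. Moreover, for any gain vector $u$ of length $N-n$ with $|u|=1$, a multiple of $u$ together with $n$ equal losses forms a feasible lottery of profit $\kappa(L_nA(u))^{1/(\beta-\alpha)}$.*

*Proof.* For $\sigma\in(0,1)$, the vector $(x_j^\sigma)_j$ is a nonnegative combination of indicator vectors of the sets $[j]$. The triangle inequality in $\ell_{1/\sigma}$ gives

$$
|x|^\sigma\le\sum_j j^\sigma(x_j^\sigma-x_{j+1}^\sigma). \tag{4}
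$$

Taking $\sigma=\beta$ yields $|x|^\beta\le\lambda D(x)\max_{j\le n}L_j$. Hence every profitable feasible lottery satisfies $|x|^\beta\le|u|^\alpha\max_jL_jG_{N-j}$, with $G_{N-j,k}$ in place of $G_{N-j}$ if it has at most $k$ tiers. Elementary calculus gives

$$
\max\{R-C: R,C\ge0,\ R^\beta\le FC^\alpha\}=\kappa F^{1/(\beta-\alpha)}, \tag{5}
$$

attained at $C=(\alpha/\beta)^{\beta/(\beta-\alpha)}F^{1/(\beta-\alpha)}$ and $R=\beta C/\alpha$. This proves the upper bounds. Conversely, the gains $Cu$ and $n$ losses of size $R/n$ are feasible exactly when $R^\beta\le L_nA(u)C^\alpha$. ∎

**Lemma 3.2.** *Let $\{0,m\}\subseteq Q\subseteq\{0,\dots,m\}$. Let $s_j$ be the slope on $[j-1,j]$ of the least concave majorant of the points $(i,w_i)$, $i\in Q$, and put $\Gamma=\sum_{j\le m}s_j^q$. Among gain vectors with $|u|=1$ that satisfy $u_j=u_{j+1}$ for $j\in[m]\setminus Q$, the maximum of $A(u)$ is $\Gamma^{1-\alpha}$. It is attained only by $u_j=s_j^q/\Gamma$.*

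*Proof.* By (3) and Hölder's inequality, $A(u)\le\sum_js_ju_j^\alpha\le\Gamma^{1-\alpha}$. The second inequality is tight only for the stated vector. That vector decreases only at vertices of the majorant, so the first inequality is also tight. ∎

## 4 Analysis of the number of prizes

### 4.1 The worst-case profit with $k$ tiers

**Theorem 4.1.** *Fix $0<\alpha<\beta<1$ and let $N\to\infty$.*

*(i) For all $\lambda$, $W$, $\bar W$, and $k\ge1$, with or without a price cap,*
$$
\mathrm{OPT}_k\ge(1-o(1))\,\rho(\ln N/k)^{1/(\beta-\alpha)}\,\mathrm{OPT}.
$$

*(ii) Fix $W$ such that $W(p)\le p^\alpha$ on $[0,1]$ and $W(p)/p^\alpha\to1$ as $p\to0$. Without a cap, for all $\lambda$, $\bar W$, and $k\ge1$,*
$$
\mathrm{OPT}_k\le(1+o(1))\,\rho(\ln N/k)^{1/(\beta-\alpha)}\,\mathrm{OPT}.
$$

*The $o(1)$ terms depend only on $N,\alpha,\beta$ and, in (ii), on $W$.*

Part (ii) applies to $W(p)=p^\alpha$ for every $\alpha$. For $\alpha\ge0.28$, it also applies to (2) with $\gamma=\alpha$, because $p^\gamma+(1-p)^\gamma\ge1$.

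The function $\rho$ decreases strictly from $1$ to $0$ by Lemma 4.3 below. It satisfies $\ln\rho(\delta)=-\alpha(1-\alpha)\delta^2/24+O(\delta^4)$ near zero and $\rho(\delta)\sim\delta^{\alpha-1}/\alpha$ at infinity. This gives the following corollary.

**Corollary 4.2.** *Let $\alpha<\beta$. For fixed $\varepsilon\in(0,1)$, the least number of tiers that guarantees $(1-\varepsilon)\mathrm{OPT}$ on all instances is $(1+o(1))\ln N/\delta_\varepsilon$, where $\rho(\delta_\varepsilon)=(1-\varepsilon)^{\beta-\alpha}$. As $\varepsilon\to0$,*
$$
\frac1{\delta_\varepsilon}\sim\sqrt{\frac{\alpha(1-\alpha)}{24(\beta-\alpha)\varepsilon}}.
$$
*For fixed $k$, the worst-case ratio $\mathrm{OPT}_k/\mathrm{OPT}$ is asymptotic to $\bigl(\alpha^{-1}(k/\ln N)^{1-\alpha}\bigr)^{1/(\beta-\alpha)}$.*

We prepare two lemmas for the proof of Theorem 4.1. Definition (1) is equivalent to

$$
\rho(\delta)=\frac{1-e^{-\alpha\delta}}{\alpha\delta}\left(\frac{\delta}{1-e^{-\delta}}\right)^{\alpha}.
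$$

We therefore set

$$
f(\delta)=\frac{(1-e^{-\alpha\delta})^q}{(1-e^{-\delta})^{q-1}}=\alpha^q\,\delta\,\rho(\delta)^q,\qquad f(0)=0.
$$

**Lemma 4.3.** *The function $f$ is increasing and strictly concave, and it tends to $1$ at infinity. Consequently, $\rho$ is strictly decreasing and $\delta\rho(\delta)^q$ is increasing.*

*Proof.* The limit is clear. Put $t=\delta/2$, $a=\coth\alpha t$, and $b=\coth t$. Then $f=(2\sinh\alpha t)^q/(2\sinh t)^{q-1}$, and differentiation with respect to $t$ gives

$$
\frac{f_t}{f}=(q-1)(a-b)>0,\qquad \frac{f_{tt}}f=q(q-1)\bigl[(b-\alpha a)^2-(1-\alpha)^2\bigr].
$$

Let $\phi(z)=z\coth z$. Its derivative $(\sinh z\cosh z-z)/\sinh^2z$ lies in $(0,1)$, where the upper bound is equivalent to $1-e^{-2z}<2z$. Thus $t(b-\alpha a)=\phi(t)-\phi(\alpha t)$ lies in $(0,(1-\alpha)t)$, and $f_{tt}<0$. ∎

**Lemma 4.4.** *Let $0<a<b$ and $\delta=\ln(b/a)/k$. If $u$ is a gain vector of length $m$ with $|u|\le1$ and $u_1\le b$, then*

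$$
G_{m,k}\ge\rho(\delta)\left(A(u)-\frac{a^\alpha w_m}{1-e^{-\alpha\delta}}\right).
$$

*Proof.* Draw $s$ uniformly from $(0,1)$. Round each $u_j$ down to the nearest element $U_j$ of

$$
\{0\}\cup\{ae^{(s+i)\delta}:0\le i<k\}.
$$

The vector $U$ is nonincreasing and has at most $k$ tiers. If $u_j<a$, then $U_j=0$. Otherwise, $\ln U_j$ has density $1/\delta$ between $\ln\max\{a,u_je^{-\delta}\}$ and $\ln u_j$, and $U_j=0$ with the remaining probability. In both cases,

$$
\mathbb E[U_j]\le\frac{1-e^{-\delta}}\delta u_j,\qquad \mathbb E[U_j^\alpha]\ge\frac{(1-e^{-\alpha\delta})u_j^\alpha-a^\alpha}{\alpha\delta}.
$$

Since $A(U)\le G_{m,k}|U|^\alpha$, Jensen's inequality yields

$$
\frac{(1-e^{-\alpha\delta})A(u)-a^\alpha w_m}{\alpha\delta}\le\mathbb E[A(U)]\le G_{m,k}\left(\frac{1-e^{-\delta}}{\delta}\right)^{\alpha}.
$$

Rearranging proves the lemma. ∎

*Proof of Theorem 4.1.* Write $\ell=\ln N$.

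**Part (i).** First suppose that $k\le\ell^2$. Apply Lemma 4.4 to the maximizer of $G_m$, with $b=1$ and $a=\ell^{-2/\alpha}/N$. Then $\delta=(1+o(1))\ell/k$ and $\delta\ge1/\ell$. Also,

$$
a^\alpha w_m\le\ell^{-2}m^{-\alpha}w_m\le\ell^{-2}G_m.
$$

The subtracted term in the lemma is therefore $O(G_m/\ell)$. Lemma 4.3 gives $\rho(\delta)\ge(1-o(1))\rho(\ell/k)$, and hence

$$
G_{m,k}\ge(1-o(1))\,\rho(\ell/k)\,G_m. \tag{6}
$$

For $k>\ell^2$, we use only $\lfloor\ell^2\rfloor$ tiers. Inequality (6) still holds, because $\rho(\ell/\lfloor\ell^2\rfloor)\to1$ and $\rho\le1$.

Now take any profitable feasible lottery $(u,x)$ with $m$ gains, and put $r=G_{m,k}/G_m\le1$. There is a vector $u'$ with at most $k$ tiers such that $|u'|=r^{-1/\alpha}|u|$ and $A(u')\ge A(u)$. Let $s=r^{\beta/(\beta-\alpha)}\le1$. The lottery $(s^{1/\alpha}u',s^{1/\beta}x)$ is feasible and respects any cap that $x$ respects. Its profit is $r^{1/(\beta-\alpha)}(|x|-|u|)$. Together with (6), this proves (i).

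**Part (ii).** Consider a gain vector with $|u|=1$ whose $r\le k$ tiers end at the ranks $t_1<\dots<t_r\le N$, and put $t_0=0$. By (3), we may replace $W$ with $p^\alpha$ in an upper bound. Hölder's inequality over the tiers gives

$$
(N^\alpha A(u))^q\le\sum_{i=1}^r\frac{(t_i^\alpha-t_{i-1}^\alpha)^q}{(t_i-t_{i-1})^{q-1}}=1+\sum_{i=2}^rf\!\left(\ln\frac{t_i}{t_{i-1}}\right).
$$

The arguments of $f$ sum to at most $\ell$, and $1=f(\sqrt\ell)+o(1)$. By Lemma 4.3, the right-hand side is at most

$$
kf\!\left(\frac{\ell+\sqrt\ell}k\right)+o(1)\le(1+o(1))\,kf(\ell/k).
$$

The last step uses concavity and $kf(\ell/k)\ge f(\ell)\to1$. Thus, for every $m\le N$,

$$
G_{m,k}\le(1+o(1))\,\alpha N^{-\alpha}\ell^{1-\alpha}\rho(\ell/k). \tag{7}
$$

Next, let $M=\lfloor N/\ell\rfloor$ and $H=\sum_{j\le M}1/j=(1+o(1))\ell$. Uniformly for $j\le M$, we have $w_j\ge(1-o(1))(j/N)^\alpha$. Take $u_j=1/(jH)$ for $j\le M$. From (3) and $j^\alpha-(j-1)^\alpha\ge\alpha j^{\alpha-1}$, we obtain

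$$
G_M\ge(1-o(1))\,\alpha N^{-\alpha}\ell^{1-\alpha}. \tag{8}
$$

Finally, let $n$ maximize $L_n$ over $[N-1]$, and put $n'=\min\{n,N-M\}$. Since $\bar W$ is increasing, $L_{n'}\ge(1-1/\ell)^\beta L_n$. Moreover, $G_{N-n'}\ge G_M$. We apply Proposition 3.1, bounding $\mathrm{OPT}_k$ by (7) and $\mathrm{OPT}$ by (8) at $n'$. This proves (ii). ∎

### 4.2 Dependence on the weighting function

The extremal lottery above pays a $j$-th prize proportional to $1/j$. Every multiplicative range of ranks then contributes equally, so the tiers must cover all of these ranges. Within the family (2), this happens only at $\gamma=\alpha$.

**Proposition 4.5.** *Fix $\alpha<\beta$ and $W$ such that $W(p)=\Theta(p^\gamma)$ on $(0,1]$, where $\gamma\ne\alpha$. For every $\varepsilon>0$, there is a $k$ such that $\mathrm{OPT}_k\ge(1-\varepsilon)\mathrm{OPT}$ for all $N$, $\lambda$, $\bar W$, and price caps.*

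*Proof.* By the scaling argument in the proof of Theorem 4.1(i), it suffices to show that $G_{m,k}/G_m\to1$ as $k\to\infty$, uniformly in $m$ and $N$. Let $u$ attain $G_m$, and note that $u_j\le1/j$.

Suppose that $\gamma<\alpha$, and keep only the first $k$ entries. By summation by parts, $A(u)$ decreases by at most

$$
\sum_{k<j\le m}h_jj^{-\alpha}=O(N^{-\gamma}k^{\gamma-\alpha}).
$$

This suffices because $G_m\ge w_1=\Omega(N^{-\gamma})$.

Suppose that $\gamma>\alpha$. Fix $\delta>0$, put $T=e^{k\delta/2}$, and replace $u_j$ with $\min\{u_j,T/m\}$. Then $A(u)$ decreases by at most

$$
\sum_{j<m/T}h_jj^{-\alpha}=O\bigl(N^{-\gamma}(m/T)^{\gamma-\alpha}\bigr)=O(T^{\alpha-\gamma}G_m),
$$

where we use $G_m\ge w_mm^{-\alpha}$. Lemma 4.4 with $a=1/(Tm)$ and $b=T/m$ gives

$$
\frac{G_{m,k}}{G_m}\ge\rho(\delta)\left(1-O(T^{\alpha-\gamma})-\frac{T^{-\alpha}}{1-e^{-\alpha\delta}}\right).
$$

Let $k\to\infty$ and then $\delta\to0$. ∎

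The Canadian and United States estimates used in [1] both have $\alpha=0.42$ and $\gamma=0.44$, close to the critical line. For the Canadian value $\beta=0.83$ and $N=10^9$, the expression $\rho(\ln N/k)^{1/(\beta-\alpha)}$ is about $0.11$, $0.88$, and $0.99$ for $k=1$, $9$, and $30$. These figures illustrate the leading term and are not guarantees for finite $N$.

## 5 Analysis of the running time

Define $K(\delta)=\delta^{-1}\ln(1+\delta N)$. This function decreases in $\delta$, and multiplying $\delta$ by a constant changes it by at most a constant factor. It is $\Theta(N)$ for $\delta\le1/N$ and at least $\ln(1+N)$ for $\delta\le1$.

**Theorem 5.1.** *Fix $0<\alpha<\beta<1$ and $\lambda>0$, and impose no cap. Consider the task of finding a feasible lottery with profit at least $(1-\varepsilon)\mathrm{OPT}$.*

*(i) There are $\varepsilon_0>0$ and $N_0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $N\ge N_0$, every randomized algorithm that succeeds with probability at least $2/3$ on all instances needs $\Omega(K(\sqrt\varepsilon))$ evaluations in the worst case.*

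*(ii) For all $N\ge2$ and $\varepsilon\in(0,1)$, a deterministic algorithm solves the task in $O(K(\sqrt\varepsilon))$ time.*

Taking $\varepsilon=N^{-2}$ shows that the $O(N)$ running time of the exact algorithm in [1] is optimal.

### 5.1 Lower bound

We construct instances in which all numbers of losing tickets are almost equally profitable, except near one hidden number. A lottery may use many loss levels, so we must also show that it cannot exploit several possible hiding places at once.

**Lemma 5.2.** *Let $\sigma\in(0,1)$, $0<\delta\le1/2$, and $\eta=\sigma(1-\sigma)\delta^2/20$. For some $J\ge K(\delta)/4-1$, there are positive integers $\nu_1,\dots,\nu_J\le N/2$, weighting functions $\bar W_1,\dots,\bar W_J$, and a map $\iota$ from loss vectors to $\{0,\dots,J\}$ with the following properties.*

*(a) $\bar W_i(\nu_i/N)=(1-\eta)(\nu_i/N)^\sigma$.*

*(b) If $\iota(x)\ne i$, then $\sum_j\bar h_jx_j^\sigma\ge(1-\eta/2)(|x|/N)^\sigma$ under $\bar W_i$.*

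*(c) Suppose that, for every $i$, an algorithm with access to $\bar W_i$ outputs $x$ satisfying $\iota(x)=i$ with probability at least $2/3$. Then it needs at least $2J/3-1$ evaluations in the worst case.*

*Proof.* Set $\nu_1=1$ and $\nu_{i+1}=\lceil e^{2\delta}\nu_i\rceil$, and let $J$ be the last index with $\nu_J\le N/2$. Since $\nu_{i+1}\le(1+4\delta)\nu_i+1$, induction gives $1+4\delta\nu_i\le(1+4\delta)^i$. Taking $i=J+1$ proves the bound on $J$. The intervals

$$
I_i=(e^{-\delta}\nu_i/N,\ e^{\delta}\nu_i/N),\qquad i\in[J],
$$

are disjoint subsets of $(0,1)$.

Let $\psi(s)=\max\{0,1-s^2\}^3$. This function is twice continuously differentiable, with $|\psi'|\le2$ and $|\psi''|\le6$. Define

$$
\bar W_i(p)=p^\sigma(1-g(\ln p)),\qquad g(s)=\eta\,\psi\!\left(\frac{s-\ln(\nu_i/N)}\delta\right).
$$

It equals $p^\sigma$ outside $I_i$ and satisfies (a). We have

$$
p^{1-\sigma}\bar W_i'=\sigma(1-g)-g',\qquad p^{2-\sigma}\bar W_i''=-\sigma(1-\sigma)(1-g)+(1-2\sigma)g'-g''.
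$$

Here $g\le1/2$ and $|g'|+|g''|\le8\eta/\delta^2=0.4\,\sigma(1-\sigma)$. Thus $\bar W_i'>0$ and $\bar W_i''<0$, so $\bar W_i$ is inverse S-shaped with $x_0=1$.

For a loss vector $x$, put $z_j=j^\sigma(x_j^\sigma-x_{j+1}^\sigma)$ and $Z=\sum_jz_j$. Set $\iota(x)=i$ if $\sum_{j:\,j/N\in I_i}z_j>Z/2$, and set $\iota(x)=0$ if there is no such $i$. Disjointness makes this well defined. If $\iota(x)\ne i$, then

$$
\sum_j\bar h_jx_j^\sigma=N^{-\sigma}\sum_jz_j\bigl(1-g(\ln(j/N))\bigr)\ge(1-\eta/2)N^{-\sigma}Z.
$$

Inequality (4) now gives (b).

For (c), suppose that the algorithm makes at most $E$ evaluations. Fix its random choices and run it against $p^\sigma$, stopping it if it attempts more than $E$ evaluations. This run touches at most $E$ of the intervals. For every untouched $I_i$, the run against $\bar W_i$ is identical, and the common output has only one value of $\iota$. Hence the algorithm succeeds for at most $E+1$ indices. Averaging over its random choices gives $E+1\ge2J/3$. ∎

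We also need a gain side that hardly depends on the number of winners. For $\omega\in(0,1)$, let

$$
W(p)=\omega p^\theta+(1-\omega)p^M,\qquad 0<\theta<1<M.
$$

Its second derivative has the sign of the increasing function $(1-\omega)M(M-1)p^{M-\theta}-\omega\theta(1-\theta)$, so $W$ is inverse S-shaped. For sufficiently small $\theta$ and large $M$,

$$
(1-\eta/8)\,\omega\le w_1\le G_m\le w_{N-1}\le(1+\eta/8)\,\omega\qquad(m\in[N-1]). \tag{9}
$$

The middle inequalities follow from a single prize and from $A(u)\le w_mu_1^\alpha$, respectively. We reveal this $W$ to the algorithm.

*Proof of Theorem 5.1(i).* Use Lemma 5.2 with $\sigma=\beta$, choosing $\delta=\Theta(\sqrt\varepsilon)$ so that $\eta=8\varepsilon$. We have $\delta\le1/2$ when $\varepsilon_0$ is small. Use (9) with $\omega=1/2$, and put $F_0=\omega N^\beta/\lambda$.

Under $\bar W_i$, property (a) gives

$$
L_{\nu_i}G_{N-\nu_i}\ge F_1:=F_0\,\frac{1-\eta/8}{1-\eta}.
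$$

By (b) and (9), every profitable feasible lottery with $\iota(x)\ne i$ satisfies

$$
|x|^\beta\le F_2|u|^\alpha,\qquad F_2:=F_0\,\frac{1+\eta/8}{1-\eta/2}.
$$

We have

$$
\frac{F_2}{F_1}\le\frac{(1+\eta/8)(1-\eta/2)}{1-\eta/8}\le1-\frac\eta4=1-2\varepsilon.
$$

By (5), Proposition 3.1, and $1/(\beta-\alpha)>1$, such a lottery earns at most $(1-2\varepsilon)\mathrm{OPT}$. A successful algorithm must therefore output $x$ with $\iota(x)=i$. By (c), it needs at least $K(\delta)/6-2$ evaluations. This is $\Omega(K(\sqrt\varepsilon))$ once $\varepsilon_0$ is small and $N_0$ is large. ∎

### 5.2 A matching algorithm

The algorithm evaluates the weighting functions on a sparse grid and changes prizes only at grid points. It therefore knows the CPT utility of its output exactly.

**Lemma 5.3.** *Let $0<\delta\le1/2$ and $M\le N$, and let $0=v_0<\dots<v_M$ have increments $d_j=v_j-v_{j-1}$. Suppose that $d_j$ is nonincreasing up to a known index and nondecreasing afterward, and that $d_{j+1}\le v_j/j$ for $1\le j<M$. In $O(K(\delta))$ time, we can find a sorted set $P\subseteq\{0,\dots,M\}$ containing $0,1,M$ such that:*

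*(a) consecutive elements $a<b$ satisfy $b=a+1$ or $b\le(1+\delta)a$;*

*(b) the linear interpolant $\tilde v$ of $v$ on any superset of $P$ satisfies $|\tilde v_j-v_j|\le\delta^2v_j$ for all $j$.*

*Proof.* Cut $[1,M]$ at the powers of two and at the known index. Each resulting interval $[s,t]$ has $t\le2s$. Its increments are monotone, and they lie in $(0,v_s/s]$ because $v_j/j$ is nonincreasing.

Starting from $[s,t]$, recursively bisect a subinterval $[a,b]$ with $b-a\ge2$ whenever

$$
b-a>\delta s\qquad\text{or}\qquad(b-a)\,|d_b-d_{a+1}|>\delta^2v_s.
$$

Let $P$ consist of $0$, $1$, and all endpoints. Property (a) is immediate. Within a final interval $[a,b]$, any interpolation error is at most $(b-a)|d_b-d_{a+1}|$, which proves (b).

An interval that is bisected at depth $r$ has length at most $2s/2^r$. The depths with $2^r<2/\delta$ contain $O(1/\delta)$ intervals in total. At larger depths, only the second condition can hold, and it requires

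$$
|d_b-d_{a+1}|>\delta^22^rv_s/(2s).
$$

By monotonicity, these differences sum to at most $v_s/s$ at each depth. Hence at most $2/(\delta^22^r)$ intervals are bisected at depth $r$, which is again $O(1/\delta)$ in total.

There are also at most $s$ bisections altogether. Summing $O(\min\{s,1/\delta\})$ over the initial intervals gives $O(K(\delta))$. ∎

By the mean value theorem and the inverse S-shape, the condition $h_{j+1}\ge h_j$ fails below some index $j_0$ and holds from $j_0$ on. We take $j_0=N$ if it never holds. The same is true of $\bar h$.

Let $n^*$ be the least $n\in[N-1]$ with $\bar h_{n+1}>\bar w_n/n$, or $N-1$ if there is none. This inequality can hold only where $\bar h$ has stopped decreasing, and then it holds for every larger $n$. Beyond $n^*$, the ratio $\bar w_n/n$ increases, so $L_nG_{N-n}$ decreases. It thus suffices to consider $n\le n^*$.

**Algorithm 1.** Set $\delta=\frac12\sqrt{(1-\alpha)(\beta-\alpha)\varepsilon}$.

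1. Find $j_0$, the corresponding index for $\bar h$, and $n^*$ by binary search.
2. Apply Lemma 5.3 to $(w_j)_{j\le j_0}$ and $(\bar w_j)_{j\le n^*}$, obtaining $P$ and $\bar P$. Put $Q=P\cup\{N-n:n\in\bar P\}$. Call $n\in[n^*]$ a *candidate* if $N-n\in Q$.
3. For each candidate $n$, compute the value $\Gamma(N-n)$ given by Lemma 3.2 for the set $Q\cap[0,N-n]$.
4. Choose a candidate maximizing $F(n)=L_n\Gamma(N-n)^{1-\alpha}$. Output the lottery given by Lemma 3.2 and Proposition 3.1.

*Proof of Theorem 5.1(ii).* Steps 1 and 2 take $O(K(\delta))$ time. For Step 3, scan $Q$ from left to right and keep the vertices of the concave majorant on a stack, together with the partial sums of $\Gamma$. Each point is pushed and popped at most once. A second scan recovers the tiers in Step 4. The total time is $O(K(\delta))$, and the output is feasible with profit $\kappa F(n)^{1/(\beta-\alpha)}$.

It remains to compare the best candidate with an arbitrary $n\le n^*$. We proceed in three steps.

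*Interpolating the weights.* Let $\tilde w$ interpolate $w$ on $Q$, and let $\hat w$ interpolate $\bar w$ on the candidates. Lemma 5.3 gives $\hat w_n\le(1+\delta^2)\bar w_n$. It also gives $\tilde w_j\ge(1-\delta^2)w_j$ for $j\le j_0$. For $j\ge j_0$, convexity gives $\tilde w_j\ge w_j$.

Extend $\Gamma(m)$ to all $m$ by applying Lemma 3.2 to $\tilde w$ and $\{0,\dots,m\}$, and extend $F$ by

$$
F(n)=\frac{n^\beta\,\Gamma(N-n)^{1-\alpha}}{\lambda\hat w_n}.
$$

These definitions agree with the computed values at the candidates. By (3),

$$
L_nG_{N-n}\le\frac{1+\delta^2}{1-\delta^2}F(n)\le e^{3\delta^2}F(n). \tag{10}
$$

*Bounding $\Gamma$ by its chords.* Let $m'<m<m''$, where $m'\ge1$ and $m''$ are consecutive in $Q$. Let $s_j$ be the slopes that define $\Gamma(m)$. They are constant for $m'<j\le m$.

For $t\in\{m',m,m''\}$, form a gain vector $u^{(t)}$ from $s_1^q,\dots,s_{m'}^q$ followed by $t-m'$ copies of $s_m^q$. With $A$ computed from $\tilde w$, the quantity $A(u^{(t)})-\alpha|u^{(t)}|$ is affine in $t$. It equals $(1-\alpha)\Gamma(m)$ at $t=m$. For each $t$, Lemma 3.2 and the weighted AM–GM inequality bound it by

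$$
\Gamma(t)^{1-\alpha}|u^{(t)}|^\alpha-\alpha|u^{(t)}|\le(1-\alpha)\Gamma(t).
$$

Hence $\Gamma(m)$ lies on or below the chord between $m'$ and $m''$.

*Comparing with the candidates.* Let $n=a+\tau(b-a)$ lie strictly between consecutive candidates $a<b$. Write

$$
b=(1+\xi)a,\qquad\bar w_b=(1+y)\bar w_a,\qquad\Gamma(N-b)=(1-z)\Gamma(N-a).
$$

Here $\xi\le\delta$ by Lemma 5.3(a), $y\ge0$, and $0\le z<1$. The chord bound gives

$$
\ln\frac{F(n)}{F(a)}\le\varphi(\tau):=\beta\ln(1+\tau\xi)-\ln(1+\tau y)+(1-\alpha)\ln(1-\tau z),
$$

with equality at $\tau=0$ and $\tau=1$.

If $(1-\alpha)z\ge\delta$, then $\varphi(\tau)\le\tau(\xi-(1-\alpha)z)\le0$. Otherwise, $z<q\delta\le1/2$, and

$$
-\varphi''\le\delta^2+4(1-\alpha)z^2\le5q\delta^2.
$$

In either case, $\varphi(\tau)\le\max\{\varphi(0),\varphi(1)\}+5q\delta^2/8$.

Combining this with (10), we find that $\max_nL_nG_{N-n}$ is at most $e^{4q\delta^2}$ times the best candidate value. The output therefore earns at least

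$$
e^{-4q\delta^2/(\beta-\alpha)}\,\mathrm{OPT}=e^{-\varepsilon}\,\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.\qquad∎
$$

## 6 Lottery design with a price cap when $\alpha\ge\beta$

We now consider the setting of the second linear-time algorithm in [1]. Here, accepting an approximate answer does not help.

**Theorem 6.1.** *Fix $0<\beta\le\alpha<1$, $\lambda>0$, and a price cap $c>0$. Suppose that a randomized algorithm returns a feasible lottery of positive profit with probability at least $2/3$ whenever one exists. Then it needs $\Omega(N)$ evaluations in the worst case.*

*Proof.* Use Lemma 5.2 with $\sigma=\alpha$ and $\delta=1/N$, so that $J=\Omega(N)$. Put $\Lambda=\lambda c^{\beta-\alpha}N^{-\alpha}$, and use (9) with $\omega=(1-3\eta/4)\Lambda$. We have $\omega<1$ for large $N$.

Under $\bar W_i$, let $\nu_i$ tickets lose $c$, let one ticket gain $C$, and give zero to the rest. By Lemma 5.2(a), this lottery is feasible when $w_1C^\alpha=(1-\eta)\Lambda(\nu_ic)^\alpha$. Since

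$$
w_1\ge(1-\eta/8)(1-3\eta/4)\Lambda>(1-\eta)\Lambda,
$$

we obtain $C<\nu_ic$. Thus a profitable lottery exists.

Now take a feasible lottery with $x\ne0$ and $\iota(x)\ne i$. The cap gives $x_j^\beta\ge c^{\beta-\alpha}x_j^\alpha$. By Lemma 5.2(b) and (9),

$$
(1-\eta/2)\Lambda|x|^\alpha\le\lambda D(x)\le A(u)\le(1+\eta/8)(1-3\eta/4)\Lambda|u|^\alpha.
$$

The coefficient on the right is smaller than the one on the left, so $|u|>|x|$. Hence every profitable feasible lottery has $\iota(x)=i$, and Lemma 5.2(c) completes the proof. ∎

The assumption $\alpha<\beta$ in Theorem 4.1 is also essential.

**Proposition 6.2.** *For $\alpha\ge\beta$, every cap $c$, and every $N\ge3$, there are $W$, $\bar W$, and $\lambda$ such that $\mathrm{OPT}>0$ but $\mathrm{OPT}_{N-2}=0$.*

*Proof.* Take $W(p)=\sqrt p$ and $\bar W(p)=p^\sigma$ with $\alpha<\sigma<1$. By Lemma 3.2, the unique maximizer of $G_{N-1}$ has $N-1$ tiers. Compactness gives $G_{N-1,N-2}<G_{N-1}$. Choose $\lambda$ so that $\lambda c^{\beta-\alpha}N^{-\sigma}=G_{N-1,N-2}$.

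The cap, the inequality $j^\sigma\ge j^\alpha$, and (4) with exponent $\alpha$ give $\lambda D(x)\ge G_{N-1,N-2}|x|^\alpha$. Hence every feasible lottery with at most $N-2$ tiers has $|u|\ge|x|$.

On the other hand, a single loss of size $c$ has $\lambda D(x)=G_{N-1,N-2}\,c^\alpha$. A multiple of the maximizer of $G_{N-1}$ compensates for this loss at a total cost below $c$. ∎

## 7 Conclusion and discussion

We have determined the worst-case profit of $k$-tier lotteries for $\alpha<\beta$ up to a factor $1+o(1)$. We have also determined, up to constant factors, the worst-case running time in both settings for which [1] gives a linear-time algorithm. For $\alpha<\beta$ without a cap, a fixed loss in profit reduces both the number of tiers and the running time to logarithmic order. For $\alpha\ge\beta$ with a cap, both can remain linear for any positive profit.

The lower bound on the number of tiers for $\alpha<\beta$ holds for the standard parametric weighting function. The lower bounds on time instead use weighting functions tailored to $N$ and the accuracy. They do not rule out faster exact algorithms for a known family such as (2). The query complexity for $\alpha<\beta$ under a price cap, and the analogue of $\rho$ for value functions other than powers, are left for future work.
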